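# The Price of Time Invariance in Context Compression for In-Context Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can replay temporal-difference (TD) policy evaluation from a compressed context. Zhao et al. (2026) determined the worst-case error of a context with $m$ tokens. However, their optimal construction needs a depth counter, and their constructions for a plain looped attention layer miss the optimal rate. We ask what access to the depth is worth on each individual task. In the stationary norm, a time-invariant executor with $2m$ tokens comes within a factor $O(\sqrt{\log m})$ of the best $m$-token context of any kind, uniformly over depths. With $m^{1+\beta}$ tokens, for fixed $\beta>0$, the factor is constant. These bounds do not depend on the discount or the number of states. Extra tokens are necessary: with exactly $m$ tokens the factor is at least $\sqrt{m-1/2}$. For budgets between $m$ and $2m$, our upper and lower bounds match up to $O(\sqrt{\log m})$, and up to a constant for root-mean-square error. In the maximum norm the comparison fails exponentially. On an explicit reversible $n$-state chain, $O(\log^3 n)$ tokens suffice for any fixed accuracy, while a time-invariant executor needs all $n$. Finally, we give a forward-pass encoder whose time-invariant context attains the minimax rate, answering a question of Zhao et al.

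## 1 Introduction

In in-context reinforcement learning, a model with frozen parameters adapts to a task through the experience stored in its prompt. For policy evaluation, linear attention can carry out TD updates in the forward pass (Wang et al., 2025). Zhao et al. (2026) studied how far the prompt can be compressed if all TD iterates must remain recoverable. They showed that the number of tokens needed for exact recovery is a Krylov dimension. They also showed that with $m$ tokens and discount $\gamma$, the worst-case normalized error has order

$$\Psi_m(\gamma)=\gamma^m\max\Big\{1,\frac1{m(1-\gamma)}\Big\}.$$

However, these two results use different executors. The exact construction repeats one linear-attention layer, so its state follows a time-invariant linear recurrence. The approximate construction also reads a depth counter. Zhao et al. prove that their time-invariant approximations, Krylov truncation and Krylov projection, are not minimax. They find better recurrences numerically on one ring, and ask whether a forward-pass encoder can produce time-invariant contexts with error $O(\Psi_m)$.

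Even a positive answer would say little about tasks that compress far better than the worst case. On such a task the iterates lie near a low-dimensional subspace, but their motion inside it need not obey a short recurrence. This leads to two questions.

**(Q1)** *Instance optimality:* If a task has an accurate $m$-token context, does it have a comparably accurate time-invariant context of comparable size?

**(Q2)** *Limits:* How many extra tokens are unavoidable, and does the answer depend on the norm?

Our contributions are the following.

**1. Instance optimality.** In the stationary norm, we answer (Q1) positively for every task, with bounds that depend only on the two token budgets. The result holds for orbits of arbitrary strict contractions in a Hilbert norm, including non-normal ones.

**2. Lower bounds.** With $d$ time-invariant tokens and $m\le d<2m$, the error can grow by a factor of order $\sqrt{d/(d+1-m)}$. In the maximum norm, exponentially many tokens can be necessary. Both bounds come from one family of reversible chains.

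**3. A minimax encoder.** A fixed linear-attention encoder attains error $14\Psi_m$ with $m$ tokens and no depth counter.

**Table 1.** Largest ratio, over tasks, of the best time-invariant error with $d$ tokens to the best unrestricted error with $m$ tokens. Here $m\ge2$ and $0<\beta<1$ is fixed.

| Tokens $d$ | Norm | Error over depths | Upper bound | Lower bound |
|---|---|---|---|---|
| $m$ | stationary | uniform | $O(\sqrt{m\log m})$ | $\sqrt{m-1/2}$ |
| $(1+\beta)m$ | stationary | uniform | $O(\sqrt{\beta^{-1}\log m})$ | $\Omega(\beta^{-1/2})$ |
| $m^{1+\beta}$ | stationary | uniform | $O(\beta^{-1/2})$ | – |
| $(1+\beta)m$ | stationary | root mean square | $O(\beta^{-1/2})$ | $\Omega(\beta^{-1/2})$ |
| $2m+2$ | stationary | root mean square | $\sqrt2$ | – |
| $2^{m^{1/4}}$ | maximum | uniform | – | $\Omega(m^{1/8})$ |

We know of no earlier horizon-independent comparison between the width of a general contraction orbit and its uniform approximation by short recurrences.

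## 2 Related Work

**In-Context TD and Looped Transformers.** We use the context model and the looped executor of Zhao et al. (2026), which is the closest work. Their guarantees for Krylov projection use reversibility or small Arnoldi residuals, and do not compare with the best context for the task. Looped Transformers were studied by Yang et al. (2024), and the benefit of timestep encodings by Xu and Sato (2025).

**Hankel Approximation.** The theorem of Adamyan, Arov and Krein (1971), abbreviated AAK, gives optimal low-order models in the Hankel operator norm; see also Glover (1984). It underlies methods for approximation by exponential sums (Beylkin and Monzón, 2005; Andersson et al., 2011; Plonka and Pototskaia, 2016). Kapralov et al. (2025) prove a finite analogue for positive semidefinite Hankel matrices, with rank logarithmic in the matrix size. Treil and Volberg (1994) extended AAK theory to monotone weights, and Carlsson (2009) developed this extension further. Our Lemma A.2 is a finite-dimensional form of their weighted theorem. These results treat one Hankel norm at a time. The new steps here are to control all time scales with a single recurrence, and to pass from time averages to individual depths.

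**Widths in Model Reduction.** Unger and Gugercin (2019) relate Hankel singular values to Kolmogorov widths of the input–output map. Our benchmark is the width of a single trajectory. Koc et al. (2021) show that pointwise bounds for proper orthogonal decomposition can lose a factor growing with the number of time steps, and remove the loss by adding difference quotients to the data. We need no approximation assumption on differences.

## 3 Preliminaries

**Reinforcement Learning Setting.** A *system* consists of the empirical transition matrix $P\in\mathbb R^{n\times n}$ and reward vector $r$ of a batch that visits every state, a discount $\gamma\in(0,1)$, and a positive stationary distribution $\mu$ of $P$. With $A=\gamma P$, the visitation-normalized batch TD iterates are

$$v_\ell=\sum_{j<\ell}A^jr,\qquad v_\infty-v_\ell=A^\ell v_\infty .$$

The stationary norm is $\|x\|_\mu^2=\sum_i\mu_ix_i^2$. The operator norm of $A$ is at most $\gamma$ in this norm, by Jensen's inequality, and also in the maximum norm. Logarithms are natural.

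**Recurrences.** A polynomial $p=\sum_ip_iz^i$ *annihilates* a vector sequence $(y_t)_{t\ge0}$ if $\sum_ip_iy_{t+i}=0$ for all $t\ge0$. The sequence has *order at most $d$* if a real monic polynomial of degree $d$ annihilates it. By companion matrices and the Cayley–Hamilton theorem, this is equivalent to $y_t=DK^ts_0$ with $K\in\mathbb R^{d\times d}$. The order of a sum is at most the sum of the orders.

## 4 The Price of Time Invariance for In-Context TD

**Definition 4.1 (Contexts).** As in Zhao et al. (2026), $\mathfrak C_m$ is the class of trajectories

$$\widetilde v_\ell=D\sum_{j<\ell}s_j,\qquad D\in\mathbb R^{n\times m},\quad s_j\in\mathbb R^m .$$

The *time-invariant* subclass $\mathfrak T_m$ consists of those with $s_j=K^js_0$ for some $K\in\mathbb R^{m\times m}$.

Thus a trajectory starting at zero lies in $\mathfrak T_d$ exactly when its increments have order at most $d$.

This is the class computed by the looped layer of Zhao et al. With token blocks $X,Y$, that layer runs $s_{\ell+1}=[I+(Y-X)^\top X]s_\ell$ and decodes through $X$. Conversely, any $(D,K,s_0)$ is obtained from

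$$X=\begin{bmatrix}D\\ I_d\end{bmatrix},\qquad Y=\begin{bmatrix}D\\ K^\top\end{bmatrix},\tag{1}$$

with the query padded by zeros. Since $n$ tokens already give exact recovery, this padding at most doubles the token width.

For a fixed system, define the best *uniform error* and the best *running error* by

$$E_m=\inf_{\widetilde v\in\mathfrak C_m}\sup_{\ell\ge0}\|v_\ell-\widetilde v_\ell\|_\mu,\qquad
\overline E_m=\inf_{\widetilde v\in\mathfrak C_m}\sup_{L\ge0}\Big(\frac1{L+1}\sum_{\ell=0}^L\|v_\ell-\widetilde v_\ell\|_\mu^2\Big)^{1/2}.$$

Then $E_m$ is the Kolmogorov $m$-width of the trajectory, and $\overline E_m\le E_m$. Define $E_d^{\rm ti}$ and $\overline E_d^{\rm ti}$ in the same way with $\mathfrak T_d$ in place of $\mathfrak C_m$. For $1\le m\le d$, put

$$R=\frac{d+1}{d+1-m},\qquad \Phi=\sqrt{\frac{\log(d+1)}{\log((d+1)/m)}} .$$

Since $\log x\ge1-1/x$, we have $1\le\Phi\le\sqrt{R\log(d+1)}$.

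### 4.1 Instance Optimality in the Stationary Norm

**Theorem 4.2.** For every system and all $1\le m\le d$:

**(a) Uniform error.** $E_d^{\rm ti}\le172\,\Phi\,\overline E_m\le172\,\Phi\,E_m$.

**(b) Running error.** $\overline E_d^{\rm ti}\le4\sqrt R\;\overline E_m$. If $d\ge m+2$, then also

$$\overline E_d^{\rm ti}\le\sqrt{\frac d{d-m-1}}\;\overline E_m .$$

Read from right to left, the theorem is a lower bound on every executor with a shared linear decoder. No counter, timestep encoding or nonlinear update with $m$ tokens beats the looped linear layer with $2m$ tokens by more than $O(\sqrt{\log m})$ on any task.

The proof, in Appendix A, has three steps.

1. For each decreasing weighting of the depths, weighted AAK theory gives a recurrence with nearly optimal weighted error. The recurrence depends continuously on the weights.
2. The error at one depth is bounded by the error at an earlier depth plus a leverage score. Summed over both depths, the scores telescope to a log-determinant of size $O(d\log d)$.
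3. Brouwer's theorem gives weights that concentrate on the depths where their own recurrence is least accurate. For these weights, an average bound becomes a uniform bound.

### 4.2 Lower Bounds

The blow-up of $R$ as $d$ approaches $m$ is unavoidable.

**Theorem 4.3 (Extra tokens are necessary).** Let $1\le m\le d<2m$ and $0<\epsilon<1/2$. There is a reversible system with $d+1$ states such that

$$E_d^{\rm ti}\ge\overline E_d^{\rm ti}\ge\epsilon,\qquad \overline E_m\le E_m\le\frac1{\sqrt{4\lfloor R\rfloor-6}} .$$

Hence no factor smaller than $\sqrt{\lfloor R\rfloor-3/2}$ is valid for all systems, for either error.

For the running error, the optimal factor in this range is therefore $\Theta(\sqrt R)$. If $d-m\to\infty$ and $d/m\to1$, the leading constants also agree, and the factor is $(1+o(1))\sqrt{m/(d-m)}$.

The sample-and-hold bound $O(\Psi_m)$ of Zhao et al. holds in both norms. Theorem 4.2 has no such extension.

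**Theorem 4.4 (Exponential separation in the maximum norm).** For every $n\ge2$ there is a reversible $n$-state system, with $1/(1-\gamma)=49^n$, such that:

**(a)** for every $\epsilon\in(0,1)$, some $\widetilde v\in\mathfrak C_m$ with $m=O(\epsilon^{-2}\log^3n)$ has $\sup_\ell\|v_\ell-\widetilde v_\ell\|_\infty\le\epsilon$;

**(b)** every $\widetilde v\in\mathfrak T_{n-1}$ has $\sup_\ell\|v_\ell-\widetilde v_\ell\|_\infty\ge1/4$.

Both theorems use a chain that relaxes in $n$ stages on widely separated time scales. A recurrence must spend one mode on each stage. A subspace only has to approximate the resulting partial sums, and it can share directions between stages. The proofs are in Appendix B.

### 4.3 A Minimax Encoder without a Depth Counter

Theorem 4.2 chooses the recurrence for each task. For the worst-case rate, one recurrence serves all tasks.

**Proposition 4.5.** For every $m\ge1$ and public $\gamma$, there are task-independent $K$ and $s_0$ and a fixed-parameter linear-attention encoder with the following property. On every system, the encoder computes $D$ in its forward pass, and the resulting $\widetilde v\in\mathfrak T_m$ satisfies

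$$\sup_{\ell\ge0}\|v_\ell-\widetilde v_\ell\|\le14\,\Psi_m(\gamma)\,\|r\|$$

in both the stationary and the maximum norm.

Together with the lower bound $\Psi_m/64$ of Zhao et al., this answers their question. The idea is that $v_\ell$ is a Lipschitz function of $\gamma^\ell$, and a polynomial in $\gamma^\ell$ obeys a time-invariant recurrence (Appendix C).

## 5 Conclusion

We compared time-invariant executors with arbitrary depth-dependent ones on every TD task. In the stationary norm, doubling the tokens removes the need for a counter up to a factor $O(\sqrt{\log m})$, while an equal budget can lose a factor of order $\sqrt m$. In the maximum norm, depth dependence can save exponentially many tokens. It remains open whether the logarithm can be removed, and whether a forward-pass encoder can be instance optimal.

## A Instance Optimality: Proof of Theorem 4.2

### A.1 Statement for Contraction Orbits

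**Theorem A.1.** Let $T$ act on a finite-dimensional real Hilbert space with $\|T\|\le\gamma<1$, and let $x_t=T^tx_0$. Let $1\le m\le d$ and $\epsilon>0$. Suppose a subspace $U$ of dimension at most $m$ satisfies

$$\frac1{L+1}\sum_{t=0}^L\operatorname{dist}(x_t,U)^2\le\epsilon^2\qquad\text{for all }L\ge0 .$$

Then, with infima over sequences $y$ of order at most $d$,

$$\textbf{(a)}\quad\inf_y\sup_t\|x_t-y_t\|\le43\,\Phi\,\epsilon,\qquad
\textbf{(b)}\quad\inf_y\sup_L\frac1{L+1}\sum_{t=0}^L\|x_t-y_t\|^2\le R\,\epsilon^2 .$$

If $x_0,\dots,x_d$ are linearly dependent, then $x$ itself has order at most $d$. We therefore assume they are independent.

Let $N\ge d$ be a cutoff, to be fixed in Section A.4. For a probability vector $\nu=(\nu_0,\dots,\nu_N)$ with positive entries, put

$$w_t=\sum_{L=t}^N\frac{\nu_L}{L+1},\qquad w_{N+1}=0 .$$

The weights $w_t$ decrease strictly and sum to one. For every scalar sequence $f$,

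$$\sum_{t=0}^Nw_tf_t=\sum_{L=0}^N\nu_L\,\frac1{L+1}\sum_{t=0}^Lf_t .\tag{2}$$

Let $\mathcal P_N$ be the space of polynomials $h=\sum_th_tz^t$ of degree at most $N$, with the Hilbert norm $\|h\|_*^2=\sum_t|h_t|^2/w_t$. Define $\Gamma h=h(T)x_0$ on $\mathcal P_N$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. By independence, $\sigma_{d+1}>0$. The polynomials $\sqrt{w_t}\,z^t$ form an orthonormal basis, so the Eckart–Young theorem and (2) give

$$\sum_{i>m}\sigma_i^2\le\sum_tw_t\operatorname{dist}(x_t,U)^2\le\epsilon^2 .\tag{3}$$

Write $\sigma=\sigma_{d+1}$. By (3), $\sigma^2\le\epsilon^2/(d+1-m)$.

### A.2 A Recurrence for Each Weighting

The next lemma is the weighted AAK theorem (Treil and Volberg, 1994; Carlsson, 2009) in our setting. We prove it directly because we also need continuity in the weights.

**Lemma A.2 (Choice of modes).** There is a real monic polynomial $p$ of degree $d$, depending continuously on $\nu$, whose roots have modulus less than $\gamma$ and which satisfies

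$$\|\Gamma h\|\le\sigma\|h\|_*\qquad\text{for every multiple }h\in\mathcal P_N\text{ of }p .$$

*Proof.* Complexify, and consider the Hermitian form $Q(h)=\sigma^2\|h\|_*^2-\|\Gamma h\|^2$ on $\mathcal P_N$. For $0\ne h\in\mathcal P_{N-1}$ we have $\|zh\|_*>\|h\|_*$ and $\|\Gamma(zh)\|\le\gamma\|\Gamma h\|$. Hence

$$Q(zh)>\theta\,Q(h)\qquad\text{for all }\theta\in[\gamma^2,1].\tag{4}$$

*The singular value is simple.* Let $(n_+,n_0,n_-)$ be the inertia of $Q$. Take a subspace of dimension $n_++n_0$ on which $Q\ge0$, intersect it with $\mathcal P_{N-1}$, and multiply by $z$. By (4), $Q$ is positive definite on the resulting subspace, whose dimension is at least $n_++n_0-1$. Thus $n_0\le1$. So $\sigma_{d+1}$ is simple and $n_-=d$.

Let $\xi$ be a real polynomial spanning the kernel of $Q$. Then $Q(h+c\xi)=Q(h)$ for all $h\in\mathcal P_N$ and scalars $c$. If $\xi=(z-\lambda)h$, this gives $Q(zh)=|\lambda|^2Q(h)$, so $|\lambda|\notin[\gamma,1]$ by (4). We can therefore write $\xi=pq$, where $p$ is real and monic with roots of modulus less than $\gamma$, and $q$ has no root in the closed unit disc. Let $d'=\deg p$.

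*The form is nonnegative on multiples of $p$.* For $g\in\mathcal P_{N-d'}$, define $g_1$ by $g=zg_1+cq$ with $c=g(0)/q(0)$. Then $pg_1\in\mathcal P_{N-1}$ and

$$Q(pg)=Q(zpg_1)\ge Q(pg_1).$$

The Taylor coefficients of $g_1/q$ are those of $g/q$ shifted by one place, and they decay geometrically. Iterating $g\mapsto g_1$ therefore gives polynomials of bounded degree that tend to zero. Hence $Q(pg)\ge0$. The multiples of $p$ have codimension $d'$, so $d'\ge n_-=d$.

*The degree equals $d$.* For $0\ne g\in\mathcal P_{d'-1}$, let $g_1$ now be the remainder of $zg$ modulo $p$. Then

$$Q(qg)<Q(zqg)=Q(qg_1).$$

The iterates $z^ig\bmod p$ tend to zero, because the roots of $p$ lie in the open unit disc. Hence $Q(qg)<0$, and $d'\le n_-=d$.

*Continuity.* The form $Q$ is continuous in $\nu$ and always has a one-dimensional kernel. So $\xi$ can be chosen continuously near each $\nu$. The power sums of the roots of $p$ are $\frac1{2\pi\mathrm i}\oint_{|z|=1}z^j\,\xi'(z)/\xi(z)\,dz$. They are continuous in $\nu$, and by Newton's identities so is $p$. ∎

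Among the sequences annihilated by $p$, let $y$ minimize $\sum_{t\le N}w_t\|x_t-y_t\|^2$. Such a sequence is determined by $y_0,\dots,y_{d-1}$, and the objective is strictly convex in these values. So $y$ is unique, and each $y_t$ is continuous in $\nu$. Put

$$\delta_t=x_t-y_t,\qquad\Delta h=\sum_th_t\delta_t,$$

where $h$ may have any degree. Since $p$ annihilates $y$,

$$\Delta h=h(T)x_0\qquad\text{whenever }p\text{ divides }h.\tag{5}$$

**Lemma A.3 (Weighted error).** We have $\|\Delta h\|\le\sigma\|h\|_*$ for all $h\in\mathcal P_N$, and

$$\sum_{t\le N}w_t\|\delta_t\|^2\le m\sigma^2+\epsilon^2\le R\epsilon^2 .$$

*Proof.* Let $\mathcal N\subset\mathcal P_N$ be the multiples of $p$. For a scalar sequence $\phi$ annihilated by $p$, the polynomial $\sum_{t\le N}w_t\phi_tz^t$ is orthogonal to $\mathcal N$. These polynomials form a space of dimension $d$, which is therefore $\mathcal N^\perp$. The least-squares normal equations say that $\Delta$ vanishes on this space.

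By (5), the restriction of $\Delta$ to $\mathcal P_N$ is thus $\Gamma$ composed with the orthogonal projection onto $\mathcal N$. Its $i$th singular value is at most $\sigma_i$, and at most $\sigma$ by Lemma A.2. Its squared Frobenius norm is $\sum_tw_t\|\delta_t\|^2$. Bound the first $m$ singular values by $\sigma$ and the others by (3). ∎

### A.3 From Averages to Individual Depths

Lemma A.3 concerns the decreasing weights $w$. We now pass to the arbitrary weights $\nu$. The proof uses a barycentric spanner (Awerbuch and Kleinberg, 2008) and the log-determinant potential of online learning (Hazan et al., 2007).

**Lemma A.4.** Let $\rho=\sup_{t\ge0}\|\delta_t\|$, which is finite since $x$ and $y$ tend to zero. For every $\eta>0$,

$$\sum_{t\le N}\nu_t\|\delta_t\|^2\le2\sum_{t\le N}w_t\|\delta_t\|^2+8\,(\sigma^2+\eta d\rho^2)\,d\log(1+1/\eta).$$

*Proof.* Choose $u_1,\dots,u_d\in\{0,\dots,N\}$ to maximize the absolute determinant of the remainders of $z^{u_1},\dots,z^{u_d}$ modulo $p$. The maximum is positive, as the choice $0,\dots,d-1$ shows. By Cramer's rule, for each $u\le N$,

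$$z^u\equiv\sum_ic_{u,i}z^{u_i}\pmod p\qquad\text{with }c_u\in[-1,1]^d .$$

For $0\le k\le N+1$, define

$$G_k=\eta I_d+\sum_{u=0}^{N-k}w_{k+u}\,c_uc_u^\top .$$

Then $G_{N+1}=\eta I_d$ and $\operatorname{tr}G_0\le d(1+\eta)$.

Fix $k,u\ge0$ with $k+u\le N$. Put $g=G_k^{-1}c_u$ and $\kappa_{k,u}=c_u^\top G_k^{-1}c_u$, and define

$$a=\sum_{j=0}^{N-k}w_{k+j}(c_j^\top g)\,z^j,\qquad b=\eta\sum_ig_iz^{u_i}.$$

The identity $G_kg=c_u$ says that $a+b\equiv z^u\pmod p$. Writing $\|b\|_1$ for the sum of the absolute coefficients, we have

$$\|z^ka\|_*^2+\frac{\|b\|_1^2}{\eta d}\le\sum_{j=0}^{N-k}w_{k+j}(c_j^\top g)^2+\eta\|g\|_2^2=\kappa_{k,u}.\tag{6}$$

The polynomial $h=z^u-a-b$ is a multiple of $p$, so (5) gives $\Delta(z^kh)=T^k\Delta h$. Equivalently,

$$\delta_{k+u}=T^k\delta_u+\Delta\big(z^k(a+b)\big)-T^k\Delta(a+b).$$

Apply Lemma A.3 to $a$ and $z^ka$, noting that $\|a\|_*\le\|z^ka\|_*$. Bound each of the two terms containing $b$ by $\rho\|b\|_1$. This yields

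$$\|\delta_{k+u}\|\le\|\delta_u\|+2\sigma\|z^ka\|_*+2\rho\|b\|_1 .$$

By Cauchy–Schwarz and (6),

$$\|\delta_{k+u}\|^2\le2\|\delta_u\|^2+8(\sigma^2+\eta d\rho^2)\,\kappa_{k,u}.$$

Multiply by $\nu_{k+u}/(k+u+1)=w_{k+u}-w_{k+u+1}$ and sum over all pairs with $k+u\le N$. The left side becomes $\sum_t\nu_t\|\delta_t\|^2$. The first term on the right becomes $2\sum_uw_u\|\delta_u\|^2$. For the last term,

$$\sum_{k,u}(w_{k+u}-w_{k+u+1})\,\kappa_{k,u}
=\sum_{k=0}^N\operatorname{tr}\big[(G_k-G_{k+1})G_k^{-1}\big]
\le\sum_{k=0}^N\log\frac{\det G_k}{\det G_{k+1}} .$$

The inequality applies $1-\lambda\le-\log\lambda$ to the eigenvalues of $G_{k+1}G_k^{-1}$, which are positive. The sum telescopes to $\log\det(G_0/\eta)$. By the arithmetic–geometric mean inequality, this is at most $d\log(1+1/\eta)$. ∎

### A.4 Choosing the Weights and the Cutoff

The following is the standard variational-inequality consequence of Brouwer's theorem (Hartman and Stampacchia, 1966).

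**Lemma A.5.** Let $f_0,\dots,f_N$ be nonnegative continuous functions of the positive probability vector $\nu$, and let $\zeta\in(0,1)$. Some such $\nu$ satisfies

$$(1-\zeta)\max_tf_t(\nu)\le\sum_t\nu_tf_t(\nu).$$

*Proof.* Let $S$ be the set of probability vectors with all entries at least $\zeta/(N+1)$. The map sending $\nu$ to the Euclidean projection of $\nu+f(\nu)$ onto $S$ has a fixed point. At that point, $\langle f(\nu),\nu'-\nu\rangle\le0$ for all $\nu'\in S$. Choose $\nu'$ with mass at least $1-\zeta$ on a maximizing coordinate. ∎

We now fix $N$. Let $\theta_N$ be the supremum of $\|z^t\bmod p\|_1$ over $t>N$ and over monic $p$ of degree at most $d$ with roots in $|z|\le\gamma$. The companion matrices of these polynomials form finitely many compact families with spectral radius at most $\gamma$. By Cauchy's integral formula their powers tend to zero uniformly, so $\theta_N\to0$.

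If such a $p$ annihilates $y$, then $\|y_t\|\le\theta_N\max_{i<d}\|y_i\|$ for $t>N$. Consequently

$$\|\delta_t\|\le(\gamma^N+\theta_N)\|x_0\|+\theta_N\max_{i<d}\|\delta_i\| .$$

Choose $N\ge d$ so that $(\gamma^N+\theta_N)\|x_0\|\le\epsilon/2$ and $\theta_N\le1/(2\sqrt d)$. Then, for every $\nu$,

$$\|\delta_t\|^2\le\frac{\epsilon^2}2+\frac1{2d}\sum_{i<d}\|\delta_i\|^2\qquad(t>N).\tag{7}$$

The same inequality holds when the construction is run with any order smaller than $d$.

### A.5 Proofs of the Theorems

*Proof of Theorem A.1(b).* Apply Lemma A.5 to $f_L=\frac1{L+1}\sum_{t\le L}\|\delta_t\|^2$. By (2) and Lemma A.3, we obtain $f_L\le R\epsilon^2/(1-\zeta)$ for all $L\le N$. By (7), the same number bounds $\|\delta_t\|^2$ for all $t>N$. It therefore bounds every running mean. Let $\zeta\to0$. ∎

*Proof of Theorem A.1(a).* We average recurrences of orders $d_1,\dots,d_J\ge m$ with $\sum_jd_j\le d$. The orders are chosen so that, for every $\nu$,

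$$\frac1J\sum_jd_j\,\sigma_{d_j+1}^2\le\frac{5\epsilon^2}{\log((d+1)/m)}.\tag{8}$$

- If $d<2m$, take $J=1$ and $d_1=d$. Then (8) follows from $\sigma_{d+1}^2\le\epsilon^2/(d+1-m)$ and $\log x\le x-1$.
- If $d\ge2m$, take $d_j=2^jm$ with $J$ as large as possible. Since $d_j\sigma_{d_j+1}^2\le2\sum_{d_j/2<i\le d_j}\sigma_i^2$, the left side of (8) is at most $2\epsilon^2/J$ by (3). Maximality gives $(d+1)/m\le2^{J+2}\le8^J$, and (8) follows.

Let $y^{(j)}$, $\delta^{(j)}$ and $\rho_j$ be the objects constructed above for order $d_j$. Apply Lemma A.5, with $\zeta=1/2$, to

$$f_t=\frac1J\sum_j\|\delta_t^{(j)}\|^2 .$$

At the resulting $\nu$, put $M=\max\{\epsilon^2,f_0,\dots,f_N\}$. By (7), $f_t\le M$ for all $t\ge0$. Hence $\rho_j^2\le JM$, and so $\frac1J\sum_jd_j^2\rho_j^2\le d^2M$. Averaging Lemmas A.3 and A.4 over $j$ gives

$$\frac M2\le2\epsilon^2+\big(2+8\log(1+1/\eta)\big)\frac1J\sum_jd_j\sigma_{d_j+1}^2+8\eta\log(1+1/\eta)\,d^2M .$$

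Take $\eta=(32d^2)^{-2}$. Since $\eta\log(1+1/\eta)\le\sqrt\eta$, the last term is at most $M/4$. Also $1+1024d^4\le(d+1)^{11}$, so $2+8\log(1+1/\eta)\le91\log(d+1)$. With (8), we obtain

$$M\le8\epsilon^2+1820\,\Phi^2\epsilon^2\le(43\,\Phi\,\epsilon)^2 .$$

The sequence $y=\frac1J\sum_jy^{(j)}$ has order at most $d$. By convexity, $\|x_t-y_t\|^2\le f_t\le M$ for all $t$. ∎

*Proof of Theorem 4.2.* Let $\epsilon>\overline E_m$, and let $U$ be the column space of the decoder of a context with running error at most $\epsilon$. Since $v_\ell\to v_\infty$, we have $\operatorname{dist}(v_\infty,U)\le\epsilon$. So the orbit $x_\ell=v_\infty-v_\ell=A^\ell v_\infty$ satisfies the hypothesis of Theorem A.1 with $2\epsilon$.

Given $y$ of order at most $d$, the trajectory $\widetilde v_\ell=y_0-y_\ell$ lies in $\mathfrak T_d$. Its error is $(x_0-y_0)-(x_\ell-y_\ell)$, which costs another factor of two for either notion of error. Letting $\epsilon\downarrow\overline E_m$ proves (a) and the first bound in (b).

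For the second bound, the subspace $U+\mathbb Rv_\infty$ satisfies the hypothesis with dimension $m+1$ and error $\epsilon$. Apply Theorem A.1(b) with order $d-1$, which gives the ratio $d/(d-m-1)$. Set $\widetilde v_0=0$ and $\widetilde v_\ell=v_\infty-y_\ell$ for $\ell\ge1$. If $p$ annihilates $y$, then $zp$ annihilates the increments of $\widetilde v$. Hence $\widetilde v\in\mathfrak T_d$, and its error at each depth is at most $\|x_\ell-y_\ell\|_\mu$. ∎

## B Lower Bounds: Proofs of Theorems 4.3 and 4.4

### B.1 A Chain with Separated Time Scales

Fix integers $n,B\ge2$, and write $[j]=\{1,\dots,j\}$. Define $\mu$ by $\mu([j])=2^{j-n}$ for $j\in[n]$. Let $\Pi_j$ be the stochastic matrix that replaces the entries of a vector on $[j]$ by their $\mu$-average and leaves the others unchanged. Put

$$\lambda_j=1-B^{-2j}\quad(0\le j\le n),\qquad\gamma=\lambda_n,\qquad P=\frac1\gamma\sum_{j=1}^n(\lambda_j-\lambda_{j-1})\Pi_j .$$

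Then $P$ is stochastic, positive, rational and reversible with respect to $\mu$. It is the empirical transition matrix of an Euler tour in a multigraph with edge counts proportional to $\mu_iP_{ij}$.

Let $f_j=\mathbf 1_{[j]}-e_{j+1}$ for $j<n$, and $f_n=\mathbf 1$. Since $\mu_{j+1}=\mu([j])$, we have $\Pi_if_j=f_j$ for $i\le j$ and $\Pi_if_j=0$ for $i>j$. Thus $Af_j=\lambda_jf_j$, and the $f_j$ are $\mu$-orthogonal.

For coefficients $\alpha_j$ chosen below, take the reward $r=\sum_j(1-\lambda_j)\alpha_jf_j$. Then

$$v_\ell=\sum_{j=1}^n(1-\lambda_j^\ell)\,\alpha_jf_j .$$

The numbers $1-\lambda_j^\ell$ lie in $[0,1]$ and are nonincreasing in $j$. Hence every $v_\ell$ is a convex combination of the partial sums

$$F_k=\sum_{j\le k}\alpha_jf_j,\qquad0\le k\le n .\tag{9}$$

For $a>0$, define the Abel mean $\mathcal A_av=\sum_{\ell\ge0}a(1+a)^{-\ell-1}v_\ell$. Summing geometric series gives

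$$\mathcal A_av=\sum_{j=1}^n\frac{\alpha_jf_j}{1+aB^{2j}} .\tag{10}$$

**Lemma B.1.** Suppose $\widetilde v\in\mathfrak T_d$ has running error at most $\epsilon$ in some norm. Then $\|\mathcal A_av-\mathcal A_a\widetilde v\|\le\epsilon$ for all $a>0$, and $\mathcal A_a\widetilde v$ is analytic in $a>0$. Moreover, there are a scalar polynomial $h$ of degree $d$ and a vector polynomial $g$ of degree less than $d$ with $h(a)\,\mathcal A_a\widetilde v=g(a)$ for all $a>0$.

*Proof.* The Abel weights decrease and sum to one, so they are a mixture of uniform distributions on initial segments. This gives the first claim. The error bound also gives $\|\widetilde v_\ell\|=O(\sqrt{\ell+1})$, and hence analyticity.

For large $a$, summation gives $\mathcal A_a\widetilde v=D\big((1+a)I-K\big)^{-1}s_0$. Take $h(a)=\det((1+a)I-K)$. The polynomial identity extends to all $a>0$ by analyticity. ∎

### B.2 Proof of Theorem 4.3

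Take $n=d+1$ and $\alpha_j=1/\|f_j\|_\mu$, so that the vectors $\phi_j=\alpha_jf_j$ form an orthonormal basis.

*The unrestricted error.* Let $k=\lfloor R\rfloor$, which is at least $2$ because $d<2m$. Choose $d+1-m$ disjoint blocks of $k$ consecutive indices in $[n]$. On each block, take the vector whose coordinates in the basis $(\phi_j)$ are

$$(1,-2,2,-2,\dots,\pm1),$$

with alternating signs, first and last entries of modulus one, and all others of modulus two. Its squared norm is $4k-6$. Its coordinates sum to zero, and their proper partial sums are $\pm1$.

These vectors are mutually orthogonal, and their orthogonal complement $U$ has dimension $m$. Each partial sum (9) is orthogonal to all but at most one of them, and the remaining inner product has modulus at most one. So each partial sum is within $(4k-6)^{-1/2}$ of $U$. By convexity, so is each $v_\ell$. Projecting the trajectory onto $U$ gives the required context.

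*The time-invariant error.* Suppose that for arbitrarily large $B$, some $\widetilde v\in\mathfrak T_d$ has running error at most $\epsilon$. The polynomial $h$ of Lemma B.1 has $d$ roots. So one of the $d+1$ disjoint annuli

$$B^{-2j-1}<|a|<B^{-2j+1},\qquad j\in[n],$$

contains none of them. For this $j$, substitute $a=B^{-2j}b$ and take the $\phi_j$-coordinate in (10). We obtain scalar polynomials $g_B,h_B$ of degree at most $d$ with

$$\Big|g_B(b)-\frac{h_B(b)}{1+b}\Big|\le\epsilon\,|h_B(b)|\qquad(b>0).\tag{11}$$

Every root $\omega$ of $h_B$ has $|\omega|\le1/B$ or $|\omega|\ge B$. Rescale the pair so that $h_B$ is the product of the factors $b-\omega$ over the small roots and $1-b/\omega$ over the large roots.

Along a subsequence $B\to\infty$, we have $h_B\to b^i$ for some integer $i$. By (11), the $g_B$ are then bounded on $[1,2]$, so a further subsequence converges to a polynomial $g$. In the limit,

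$$\Big|\frac{g(b)}{b^i}-\frac1{1+b}\Big|\le\epsilon\qquad(b>0).$$

A Laurent polynomial that is bounded on $(0,\infty)$ is constant. Letting $b\to0$ and $b\to\infty$ puts this constant within $\epsilon<1/2$ of both $1$ and $0$, a contradiction. Hence $\overline E_d^{\rm ti}\ge\epsilon$ for all large $B$. ∎

### B.3 Proof of Theorem 4.4

Take $B=7$ and $\alpha_j=(-1)^{j-1}$.

*(a)* We first approximate indicators of intervals, by the standard approximate-rank argument (see Alon et al., 2013). Each point of $[n]$ lies in $O(\log n)$ dyadic intervals, and each interval $I$ is a disjoint union of $O(\log n)$ dyadic intervals. Thus $\mathbf 1_I(i)=\langle u_i,u'_I\rangle$ for incidence vectors with $\|u_i\|_2\|u'_I\|_2=O(\log n)$.

By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $O(\tau^{-2}\log n)$ preserves the inner products of these $O(n^2)$ vectors up to $\tau$ times the product of their norms. Take $\tau$ of order $\epsilon/\log n$. This gives a subspace $U_0\subset\mathbb R^n$ of dimension $O(\epsilon^{-2}\log^3n)$ that is within $\epsilon/2$ of every $\mathbf 1_I$ in the maximum norm.

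Regard $\alpha$ as a vector, and let $\odot$ denote the entrywise product. For $k\ge1$, direct summation gives

$$F_k=\frac{\alpha_k}2\,\mathbf 1_{[k]}+\alpha\odot\Big(\frac12\mathbf 1_{[k]}+\mathbf 1_{\{2,\dots,\min(k+1,n)\}}\Big).$$

So every $F_k$, and hence every $v_\ell$, is within $\epsilon$ of $U_0+\alpha\odot U_0$. Choose a basis of this subspace as the decoder.

*(b)* Since $f_j(1)=1$, equation (10) at state $1$ and $a_k=7^{-2k-1}$ reads

$$(\mathcal A_{a_k}v)(1)=\mathbf 1\{k\text{ odd}\}-\sum_{j\le k}\frac{(-1)^{j-1}}{1+7^{2(k-j)+1}}+\sum_{j>k}\frac{(-1)^{j-1}}{1+7^{2(j-k)-1}}$$

for $0\le k\le n$. Each sum alternates with monotone terms, so each has modulus at most $1/8$.

Suppose $\widetilde v\in\mathfrak T_d$ has uniform error less than $1/4$. By Lemma B.1, the function $a\mapsto(\mathcal A_a\widetilde v)(1)-1/2$ alternates strictly in sign at $a_0,\dots,a_n$. It therefore has at least $n$ zeros. These are also zeros of $g_1-h/2$, where $g_1$ is the first coordinate of $g$. That polynomial has degree exactly $d$, so $d\ge n$. ∎

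## C The Forward-Pass Encoder: Proof of Proposition 4.5

We split the budget $m=k+j$ as Zhao et al. do. Take $j=0$ if $\gamma<1/2$, and $j=\min\{m,\lfloor1/(1-\gamma)\rfloor\}$ otherwise. Since $\gamma^{-1/(1-\gamma)}\le4$ for $\gamma\ge1/2$, in both cases

$$\frac{\gamma^k}{(j+1)(1-\gamma)}\le4\Psi_m .\tag{12}$$

Fix $L\ge m$ with $\gamma^L/(1-\gamma)\le\gamma^m$. Let $V:[0,1]\to\mathbb R^n$ be the piecewise linear function with $V(\gamma^i)=v_{\min(k+i,L)}$ for $i\ge0$ and $V(0)=v_L$. In either norm, it is Lipschitz with constant $\Lambda=\gamma^k\|r\|/(1-\gamma)$.

**Polynomial approximation.** The Fejér–Korovkin kernel (Korovkin, 1960) is an even probability density $F$ on the circle. It is a trigonometric polynomial of degree $j$ and satisfies $\int F(\varphi)\cos\varphi\,d\varphi=\cos\frac\pi{j+2}$.

Convolving $\theta\mapsto V\big(\frac{1+\cos\theta}2\big)$ with $F$ gives $\widetilde V\big(\frac{1+\cos\theta}2\big)$ for a polynomial $\widetilde V$ of degree at most $j$, which depends linearly on $V$. By Cauchy–Schwarz,

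$$\sup_{[0,1]}\|V-\widetilde V\|\le\Lambda\int F(\varphi)\,\big|\sin\tfrac\varphi2\big|\,d\varphi\le\Lambda\sin\frac\pi{2(j+2)} .$$

**The context.** Set $\widetilde v_\ell=v_\ell$ for $\ell\le k$, and

$$\widetilde v_{k+i}=v_k+\widetilde V(\gamma^i)-\widetilde V(1)\qquad(i\ge0).$$

Truncation at depth $L$ costs at most $\gamma^m\|r\|$. By (12), the error at every depth is therefore at most

$$\frac{\pi\Lambda}{j+2}+\gamma^m\|r\|\le(4\pi+1)\Psi_m\|r\|\le14\,\Psi_m\|r\| .$$

The increments of $\widetilde v$ are annihilated by $z^k\prod_{i=1}^j(z-\gamma^i)$, a task-independent polynomial of degree $m$. Let $K$ be its companion matrix, let $s_0=e_1$, and let the columns of $D$ be the first $m$ increments.

**The encoder.** Column $u$ of $D$ equals $\sum_{\ell\le L}c_{\ell,u}v_\ell$, with coefficients that depend only on $m$ and $\gamma$. Starting from the raw transitions, the sample-and-hold encoder of Zhao et al. (2026, Appendix A) holds $v_\ell$ in a work token at step $\ell$. It adds this vector to a context token with one linear-attention head.

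We use $m$ such heads at each step, with value weights $c_{\ell,u}$, so the context tokens accumulate the columns of $D$. All other entries of (1) are public constants. ∎

## D Scope and Limitations

**What is optimal.** For $m\le d<2m$, the factor for the running error is determined up to a constant. For the uniform error, a gap of $O(\sqrt{\log m})$ remains. The lower-bound chains have horizons exponential in their number of states.

**Computational model.** Theorem 4.2 is an existence result, and we give no efficient method for finding its weights. Proposition 4.5 is constructive, and uses fixed real weights and exact arithmetic. The class $\mathfrak C_m$ permits arbitrary depth-dependent coefficients. Theorem 4.4(a) uses this freedom, which goes beyond sample-and-hold gating.

**Setting.** All errors are taken over the whole trajectory, as in the depth-free law of Zhao et al. Theorem A.1 does not use stochasticity. It therefore also applies to linear-feature TD, with Euclidean parameter error, whenever the update matrix has spectral norm less than one.
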